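# Bregman Monotonicity Is Necessary for Stable, Cycle-Free Projection Methods on Convex Zones of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a converse of Bregman's convergence theorem on an arbitrary open convex zone $\Omega$ of dimension at least three, with solutions sought only in $\Omega$. First, in finite dimensions, we consider any continuous memoryless rule that reduces the violation of the current linear inequality. If it has no cycles on systems that are strictly feasible in $\Omega$, then its short steps are monotone for an essentially unique Bregman distance. No differentiability or variational structure is assumed. Next, for methods in Banach spaces that contain such rules on finite-dimensional sections, we show that stability together with the absence of cycles is equivalent to Bregman monotonicity. Finally, we apply this to cyclic schemes for strictly feasible systems of split feasibility problems.

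## 1. Introduction

Von Neumann [1] proved that alternating orthogonal projections onto two closed subspaces converge to a point of their intersection. Bregman [2] replaced the squared norm by

$$D_f(p,x)=f(p)-f(x)-\langle p-x,\nabla f(x)\rangle, \tag{1}$$

where $f$ is strictly convex and differentiable on a convex set $\Omega$, now called the zone. His argument rests on the inequality

$$D_f(p,z)\le D_f(p,x), \tag{2}$$

where $z$ is obtained from $x$ by processing a constraint that $p$ satisfies. Alber and Butnariu [3] carried the method to reflexive Banach spaces. Bauschke, Borwein, and Combettes [4] developed a general theory of algorithms satisfying (2), which they called Bregman monotone.

The split feasibility problem [5, 6] asks for a point of $K=C\cap A^{-1}(D)$, where $C\subset E$ and $D\subset F$ are closed and convex and $A:E\to F$ is bounded and linear. Suppose that $E$ and $F$ are strictly convex, reflexive, and smooth, with duality mappings $J_E$ and $J_F$, and that $K\ne\emptyset$ and $r>0$. Takahashi [7] showed that $K$ is the fixed point set of

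$$P_C\bigl(I-rJ_E^{-1}A^*J_F(I-P_D)A\bigr), \tag{3}$$

where $P_C$ and $P_D$ are metric projections. Kawasaki and Manaka [8] gave eight further mappings with the same fixed points. One of them, built from the generalized projections $\Pi_C$ and $\Pi_D$, is

$$\Pi_CJ_E^{-1}\bigl(J_E-rA^*(J_F-J_F\Pi_D)A\bigr). \tag{4}$$

Thus the fixed point equation of a single problem does not distinguish between kinds of projections. Now let several problems, with solution sets $K_i$ and mappings $S_i$, be processed in turn. If this always leads to a common solution, then

$$z=S_m\cdots S_1z\quad\Longleftrightarrow\quad z\in K_1\cap\dots\cap K_m. \tag{5}$$

The usual way to obtain (5) is to find a function $f$ satisfying (2). We ask whether such a function must exist.

The converse results known to us assume considerably more. Stiles [9] showed that, in dimension at least three, alternating metric projections always converge to the metric projection onto the intersection only in Hilbert spaces; see also [10]. Csiszár [11] derived separable Bregman distances from axioms that include locality and transitivity. In consumer theory, Hurwicz and Richter [12] deduced integrability of a smooth field from the absence of cycles. Gilboa and Schmeidler [13] obtained utilities that are linear in a parameter from complete orders satisfying convexity and diversity axioms. The triangulation in Lemma 10 is in the spirit of their argument. In our setting, however, neither smoothness, completeness, nor convexity in the parameter is given.

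In this paper, we answer the question affirmatively on every open convex zone of dimension at least three. We assume that the method contains continuous, violation-reducing steps for linear inequalities. In finite dimensions, the absence of cycles alone produces $f$ and gives (2) for short moves (Theorem 13). If the method is also stable, then (2) holds for all moves, in Banach spaces as well, and this is an equivalence (Theorem 14). We then obtain necessary and sufficient conditions for convergence on strictly feasible systems (Theorems 16 and 17).

The main difficulty is that solutions lie only in the zone. On a bounded zone, steps can be perturbed without creating cycles (Example 1), so a single step need not satisfy any exact identity. We recover exact identities from long chains of short steps whose hyperplanes belong to one pencil.

## 2. Preliminaries

Throughout, $E$ is a real Banach space and $\Omega\subset E$ is nonempty, open, and convex. In Euclidean spaces, $|\cdot|$ is the norm and $\mathbb S$ is the unit sphere. We use the following standard facts; see [14, 15].

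(T1) Let $\Theta:B\to\mathbb R^n$ be continuous on a closed ball $B\subset\mathbb R^n$ centered at $0$, with $\langle\Theta(v),v\rangle<0$ on $\partial B$. By Brouwer degree, every $w$ with $|w|<\min_{\partial B}|\Theta|$ is a value of $\Theta$ in the interior of $B$.

(T2) A continuous injection between manifolds of equal dimension is a homeomorphism onto an open set.

(T3) On an open convex subset of $\mathbb R^n$, a convex function is $C^1$ if it is Gâteaux differentiable or has a continuous selection of subgradients. It is then strictly convex if and only if its gradient is injective.

(T4) A proper lower semicontinuous convex function on $E$ is continuous on the interior of its domain.

(T5) The difference $D_f(p,x)-D_f(p,z)$ is affine in $p$ and equals $D_f(z,x)+\langle z-p,\nabla f(x)-\nabla f(z)\rangle$.

**Definition 1.** A *move* is a triple $(x,K,z)$ in which $x,z\in\Omega$ are distinct, $K$ is closed and convex, $x\notin K$, and $\Omega\cap\operatorname{int}K\ne\emptyset$. It records that processing $K$ at $x$ may produce $z$. A *method* is any set $\mathcal M$ of moves.

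For $p\in\Omega$, a *$p$-chain* from $x_0$ to $x_m$ consists of moves $(x_{i-1},K_i,x_i)\in\mathcal M$, $1\le i\le m$, with $m\geq1$ and $p\in\operatorname{int}K_i$ for all $i$. The method is *acyclic* if no such chain ends where it starts.

A set is *well inside* $\Omega$ if it is bounded and has positive distance from $E\setminus\Omega$. The method is *stable* if, for all $p,x\in\Omega$, the ends of the $p$-chains starting at $x$ form a set well inside $\Omega$.

**Definition 2.** A *kernel* is a continuous, strictly convex, Gâteaux differentiable function $f$ on $\Omega$ such that $\{y:D_f(p,y)\le D_f(p,x)\}$ is well inside $\Omega$ for all $p,x\in\Omega$. A method is *Bregman monotone* with kernel $f$ if (2) holds for all its moves $(x,K,z)$ and all $p\in\Omega\cap K$.

**Definition 3.** Let $V$ be a finite-dimensional affine subspace meeting $\Omega$, equipped with a Euclidean structure. A *rule* on $V$ is a continuous mapping $T$ into $\Omega\cap V$, defined on a relatively open subset of $(\Omega\cap V)\times\mathbb S\times[0,\infty)$ containing all triples $(x,a,0)$, such that

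$$T(x,a,0)=x,\qquad \langle x-T(x,a,\delta),a\rangle>0\quad(\delta>0). \tag{6}$$

For $\delta>0$, we speak of a *step* from $x$ to $T(x,a,\delta)$ with *normal* $a$ and *depth* $\delta$. It is the response to the inequality $\langle x-y,a\rangle\ge\delta$ in the unknown $y$. The step is *admissible for* $p\in\Omega\cap V$ if $\langle x-p,a\rangle>\delta$.

A method *contains* $T$ if, whenever a step from $x$ to $z$ is admissible for $p$, it has a move $(x,K,z)$ with $p\in\operatorname{int}K$. It is *ample* if every finite subset of $\Omega$ lies in some $V$ with $\dim V\ge3$ on which it contains a rule.

If $3\le\dim E<\infty$, ampleness just means that the method contains a rule on $E$. In every dimension, projections provide examples.

**Definition 4.** A *divergence* is a function $d:\Omega\times\Omega\to[0,\infty)$ such that $d(x,x)=0$, each $d(\cdot,x)$ is continuous and strictly convex, and $d$ is jointly continuous on finite-dimensional sections. A minimizer of $d(\cdot,x)$ on $\Omega\cap C$ is the *$d$-projection* of $x$ onto $C$. We write $\mathcal M_d$ for the set of moves $(x,H,z)$ in which $H$ is a closed half-space and $z$ is the $d$-projection of $x$ onto $H$.

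In a strictly convex and smooth space, $\|y-x\|^2$ and $V_E(y,x)=\|y\|^2-2\langle y,J_Ex\rangle+\|x\|^2$ are divergences. They give the metric and the generalized projection, respectively.

**Lemma 5.** *Let $d$ be a divergence. If $z\ne x$ is the $d$-projection of $x$ onto a convex set $C$, then $(x,H,z)\in\mathcal M_d$ for some closed half-space $H\supset C$. If $\dim E\ge3$, then $\mathcal M_d$ is ample.*

*Proof.* The open convex set $\{y\in\Omega:d(y,x)<d(z,x)\}$ contains $x$ and misses $C$. The Hahn–Banach theorem gives a closed half-space $H\supset C$ disjoint from it. This proves the first assertion.

Fix $V$. Let $T(x,a,\delta)$ be the $d$-projection of $x$ onto $C=\{y\in V:\langle x-y,a\rangle\ge\delta\}$, whenever it exists. It lies on the boundary of $C$ in $V$, so (6) holds.

Suppose that $z=T(x,a,\delta)$, and let $B\subset\Omega\cap V$ be a small closed ball about $z$. On $C\cap\partial B$, the minimum of $d(\cdot,x)$ exceeds $d(z,x)$. For nearby parameters, the constrained minimizer over $B$ is therefore interior to $B$, and by convexity it is the global constrained minimizer. Hence $T$ is continuous and has an open domain.

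Finally, the half-space $H\supset C$ obtained above omits $x\in V$. Its interior therefore contains the interior of $C$ relative to $V$. Thus $\mathcal M_d$ contains $T$. ∎

## 3. Equivalent Conditions to the Absence of Cycles

Until Theorem 13, let $\Omega\subset\mathbb R^n$ with $n\ge3$. Let $T$ be a rule for which no closed sequence of steps is admissible for a single $p\in\Omega$.

Let $G$ be the interior, in $\Omega^3$, of the set of triples $(p,x,z)$ such that some step from $x$ to $z$ is admissible for $p$. Write $x\succ_pz$ if there are $m\geq 1$ and $x=x_0,\dots,x_m=z$ with $(p,x_{i-1},x_i)\in G$ for all $i$. This relation is transitive, irreflexive, and open in $(p,x,z)$.

**Lemma 6.** *Let $L\subset\Omega$ be compact and let $\varepsilon>0$.*

*(i) There is $\mu>0$ such that, if $x\in L$ and $0<|z-x|<\mu$, then some step of depth less than $\varepsilon$ leads from $x$ to $z$.*

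*(ii) There is $\delta_0>0$ such that, for $x,p\in L$ and $z=T(x,a,\delta)$ with $0<\delta\le\delta_0$,*

$$\langle x-p,a\rangle\ge\varepsilon\ \Rightarrow\ x\succ_pz,\qquad \langle x-p,a\rangle\le-\varepsilon\ \Rightarrow\ z\succ_px. \tag{7}$$

*Proof.* For (i), decrease $\varepsilon$ so that $T$ is defined on $L\times\mathbb S\times[0,\varepsilon]$. Put $\mu=\min_{L\times\mathbb S}|T(x,a,\varepsilon)-x|>0$, and apply (T1) to $\Theta(\delta a)=T(x,a,\delta)-x$.

For (ii), choose $R>0$ such that the closed $2R$-neighborhood $L'$ of $L$ lies in $\Omega$. Choose $\eta\in(0,R)$ such that $T$ is defined on $L'\times\mathbb S\times[0,\eta]$ and

$$2\eta+9\eta\operatorname{diam}(L')/R<\varepsilon. \tag{8}$$

Take $\mu\le\eta$ from (i) for $L'$ and $\eta$. Take $\delta_0\le\eta$ such that steps from $L$ of depth at most $\delta_0$ have length less than $\mu$.

Let $z=T(x,a,\delta)$ be such a step. Consider any steps of depth at most $\eta$ from $x$ to $z$ and from $z$ to $x$, with normals $a_1$ and $a_2$. If $|a_1+a_2|>4\eta/R$, both are admissible for

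$$q=x-R\,\frac{a_1+a_2}{|a_1+a_2|},$$

because $\langle x-q,a_j\rangle=R|a_1+a_2|/2>2\eta$. This is excluded, so $|a_1+a_2|\le4\eta/R$. A step from $z$ to $x$ exists by (i). Consequently, all these normals satisfy $|a_2+a|\le4\eta/R$ and $|a_1-a|\le8\eta/R$.

If $(x',z')$ is sufficiently near $(x,z)$, then (i) gives steps of depth at most $\eta$ in both directions between $x'$ and $z'$. By compactness and continuity of $T$, their normals are within $9\eta/R$ of $a$ and $-a$, respectively. By (8), the first hypothesis in (7) now gives $(p,x,z)\in G$, and the second gives $(p,z,x)\in G$. ∎

We next work near an arbitrary point of $\Omega$, which we take as the origin. Let $B(t)$ be the open ball of radius $t$ about $0$, and fix $R>0$ with $\overline B(2R)\subset\Omega$. For $|c|\le4/R$ and $b\in\mathbb S$, put

$$\gamma(y)=1-\langle y,c\rangle,\qquad \pi y=\frac y{\gamma(y)},\qquad g_{b,y}(p)=\langle p,b\rangle-\langle\pi y,b\rangle\gamma(p). \tag{9}$$

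The affine function $g_{b,y}$ vanishes at $y$. As $y$ varies, its zero hyperplane varies in a pencil. On the hyperplane $\{\gamma=0\}$, the function does not depend on $y$.

**Lemma 7.** *There is $\sigma\in(0,R/10)$ with the following property. For distinct $x,z\in U=B(\sigma)$ and $|c|\le4/R$, there is $b\in\mathbb S$ such that $\langle\pi z,b\rangle\le\langle\pi x,b\rangle$ and, for all $p\in\Omega$,*

$$\begin{aligned}g_{b,x}(p)<0\text{ and }g_{b,z}(p)<0\ &\Rightarrow\ x\succ_pz,\\ g_{b,x}(p)>0\text{ and }g_{b,z}(p)>0\ &\Rightarrow\ z\succ_px.\end{aligned} \tag{10}$$

*Proof.* For $y$ near $0$, let $a(b,y)$ be the normalized gradient of $g_{b,y}$. It tends to $b$ as $y\to0$, uniformly in $b$ and $c$. We have $g_{b,y}(w)=\gamma(w)\langle\pi w-\pi y,b\rangle$. By (6), a short step from $y$ with normal $a(b,y)$ therefore strictly decreases $\langle\pi(\cdot),b\rangle$.

Take $\delta_0$ from Lemma 6(ii) for $L=\overline B(R)$ and $\varepsilon=R/4$. Choose $\rho\in(0,R/40)$ so small that the following hold for all $b$ and $c$.

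(a) If $|y|\le3\rho$, $|p|\le R$, and $\langle p,b\rangle\le-R/2$, then $\langle y-p,a(b,y)\rangle\ge R/4$.

(b) Every $y$ with $0<|y|\le3\rho$ is the end of a step from $0$ of depth at most $\delta_0$.

On $\overline B(3\rho)$ we have $0.7\le\gamma\le1.3$, and $1/2\le|\nabla g_{b,y}|\le2$ for $y$ in this ball.

We first show that there is $\tau\in(0,\rho)$ with the following property.

(c) For $b\in\mathbb S$ and $\rho\le|y|\le3\rho$, there is $p$ with $|p|\le R$ and $\langle p,b\rangle<-R/2$ such that either $w\succ_py$ for all $w\in B(\tau)$, or $y\succ_pw$ for all $w\in B(\tau)$.

Let $a$ be the normal of a step from $0$ to $y$ as in (b), and choose the sign so that $\langle\pm a,b\rangle\ge0$. The point $p=-R(b\pm a)/|b\pm a|$ satisfies $\langle p,b\rangle\le-R/\sqrt2$ and $|\langle p,a\rangle|\ge R/\sqrt2$. By (7), either $0\succ_py$ or $y\succ_p0$. The relation is open and the pairs $(b,y)$ form a compact set, so (c) follows.

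Put $\sigma=\tau/6$. The bounds on $\gamma$ give

$$|\pi w-\pi x|>|\pi z-\pi x|\qquad(x,z\in U,\ \tau\le|w|\le3\rho). \tag{11}$$

Fix $x$, $z$, and $c$. Let $\chi$ be continuous with values in $[0,1]$, equal to $1$ on $\overline B(\rho)$ and to $0$ outside $B(2\rho)$. Let $\delta\le\delta_0$ be so small that all steps from $\overline B(3\rho)$ of depth at most $\delta$ are defined and have length less than $\rho$. Define $y_b(0)=x$ and

$$y_b(k+\theta)=T\bigl(y_b(k),\,a(b,y_b(k)),\,\theta\delta\chi(y_b(k))\bigr)\qquad(k=0,1,\dots;\ 0\le\theta\le1). \tag{12}$$

Then $y_b(s)$ is continuous in $(b,s)$, remains in $B(3\rho)$, and satisfies $\langle\pi y_b(s)-\pi x,b\rangle<0$ for $s>0$.

By compactness, each full step from $\overline B(\rho)$ decreases the bounded quantity $\langle\pi y_b(k),b\rangle$ by at least a fixed positive amount. Hence there is an integer $N$ such that, for every $b$, some $y=y_b(k)$ with $k\le N$ has $|y|>\rho$.

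We claim that $|y_b(N)|\ge\tau$. Otherwise, take $p$ from (c) for this $y$. By (a) and (7),

$$x\succ_py\succ_py_b(N).$$

Both ends lie in $B(\tau)$, so either alternative in (c) contradicts irreflexivity. This proves the claim.

By the claim and (11), we may apply (T1) to $\Theta(sb)=\pi y_b(s)-\pi x$ on the ball of radius $N$. Since $\pi$ is injective, $y_b(s)=z$ for some $s$ and some $b=b_\delta$.

Thus a sequence of steps of depth at most $\delta$ leads from $x$ to $z$. Each starts at a point $y$ with $\langle\pi z,b\rangle\le\langle\pi y,b\rangle\le\langle\pi x,b\rangle$. Hence $g_{b,y}$ is a convex combination of $g_{b,x}$ and $g_{b,z}$, and

$$\langle y-p,a(b,y)\rangle=-g_{b,y}(p)/|\nabla g_{b,y}|. \tag{13}$$

Let $\delta\to0$ along a sequence for which $b_\delta$ converges to some $b$. Under either hypothesis in (10), the numbers (13) eventually have one sign and are uniformly bounded away from zero. Lemma 6(ii), with $L=\overline B(R)\cup\{p\}$, applies to every step and gives (10). ∎

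Put $\Sigma=\{p:R/2<|p|<R\}$. The next lemma shows that, within $\Sigma$, the points $p$ that rank neither of $x,z$ above the other form an exact hyperplane.

**Lemma 8.** *For distinct $x,z\in U$, there is a unique affine function $h_{xz}$ with unit gradient such that $h_{xz}(x)\le0\le h_{xz}(z)$ and, for $p\in\Sigma$,*

$$x\succ_pz\iff h_{xz}(p)>0,\qquad z\succ_px\iff h_{xz}(p)<0. \tag{14}$$

*Put $n_{xz}=-\nabla h_{xz}$. Then the following hold.*

*(i) We have $h_{zx}=-h_{xz}$, and $h_{xz}$ depends continuously on $(x,z)$.*

*(ii) As $\delta\downarrow0$, $n_{x,T(x,a,\delta)}\to a$ uniformly for $a\in\mathbb S$ and $x$ in compact subsets of $U$.*

*(iii) If $x,y,z\in U$ are distinct and $|\langle n_{xy},n_{yz}\rangle|\le0.9$, then $h_{xz}=\alpha h_{xy}+\beta h_{yz}$ with $\alpha,\beta\ge0$.*

*Proof.* The sets $W_+=\{p:x\succ_pz\}$ and $W_-=\{p:z\succ_px\}$ are open and disjoint.

An affine subspace $\Lambda$ missing $\overline B(R/4)$ lies in a hyperplane $\{\gamma=0\}$ with $|c|<4/R$. On that hyperplane, both functions in (10) equal $\langle\cdot,b\rangle$, which does not vanish identically there. Any zero of it in $\Omega$ is a limit of points of both signs, so it belongs to neither $W_+$ nor $W_-$. We conclude:

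$(*)$ On $\Omega\cap\Lambda$, the sets $W_+$ and $W_-$ are exactly the sets where some affine function is negative and positive, respectively.

Next apply Lemma 7 with $c=0$, obtaining $b_0$. Write $p=q+tb_0$ with $q\perp b_0$. For $p\in\Omega$,

$$t<\langle z,b_0\rangle\ \Rightarrow\ p\in W_+,\qquad t>\langle x,b_0\rangle\ \Rightarrow\ p\in W_-. \tag{15}$$

Let $\mathcal N=\{q\perp b_0:R/4<|q|<R\}$. By $(*)$ and (15), for each $q\in\mathcal N$ there is a number

$$u(q)\in[\langle z,b_0\rangle,\langle x,b_0\rangle] \tag{16}$$

such that, for $|t|\le R$, we have $p\in W_+$ exactly when $t<u(q)$, and $p\in W_-$ exactly when $t>u(q)$. If $l\subset b_0^\perp$ is a line missing $\overline B(R/4)$, then $(*)$ applied to $l+\mathbb Rb_0$ shows that $u$ is affine on $l\cap\mathcal N$.

Fix $q_0\in\mathcal N$. Since $\dim b_0^\perp\ge2$, there is a nonempty open set of directions such that all lines in these directions through points near $q_0$ miss $\overline B(R/4)$. Choose a basis among these directions. Near $q_0$, the function $u$ is affine in each coordinate separately, so it is a polynomial. Its Hessian form vanishes on an open set of directions and is therefore zero. Thus $u$ is locally affine. As $\mathcal N$ is connected, $u$ is affine.

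Its affine extension satisfies (16) for all $|q|<R$, by convexity. Let $h_{xz}$ be the positive multiple of $u(q)-t$ with unit gradient. Then $h_{xz}(x)\le0\le h_{xz}(z)$. Statement (14) holds when $q\in\mathcal N$. The remaining points of $\Sigma$ have $|t|>R/4$, and (15) covers them.

Now let $h$ and $h'$ be affine with unit gradients, and let $h$ vanish somewhere in $U$. If $hh'\ge0$ on $\Sigma$, then $h'$ vanishes on a relatively open part of $\{h=0\}$, and so $h'=h$. This gives uniqueness and antisymmetry. The functions $h_{xz}$ form a bounded family. Applying the same observation to their subsequential limits gives continuity, by openness of $\succ_p$, and gives (ii), by (7).

For (iii), note that $|h_{xy}(0)|$ and $|h_{yz}(0)|$ are at most $\sigma$, and that the Gram matrix of the gradients has eigenvalues at least $0.1$. Hence $\{h_{xy}=h_{yz}=0\}$ contains a point of norm at most $\sqrt{20}\,\sigma<R/2$. This affine subspace has dimension $n-2\ge1$, so it meets $\Sigma$.

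Near such a point of $\Sigma$, transitivity shows that $h_{xz}$ is positive where both $h_{xy}$ and $h_{yz}$ are positive, and negative where both are negative. It therefore vanishes on their common zero set, and it is a linear combination of them with nonnegative coefficients. ∎

**Definition 9.** A strictly convex $C^1$ function $f$ on an open convex set $W\subset\Omega$ is *tangent* to $T$ if

$$\frac{\nabla f(x)-\nabla f(T(x,a,\delta))}{|\nabla f(x)-\nabla f(T(x,a,\delta))|}\longrightarrow a\qquad(\delta\downarrow0) \tag{17}$$

uniformly for $a\in\mathbb S$ and $x$ in compact subsets of $W$.

**Lemma 10.** *Some ball about $0$ carries a function tangent to $T$.*

*Proof.* We construct affine functions $\ell_x$ such that $\ell_x-\ell_z$ is a positive multiple of $h_{xz}$.

We begin with three base points. Let $u_1,u_2,u_3$ be orthonormal, and put $e_j(s)=T(0,u_j,s)$. Choose $s_0>0$ so that $e_j(s)\in U$ and $|n_{0,e_j(s)}-u_j|<10^{-3}$ for $0<s\le s_0$. For $j=2,3$, Lemma 8(iii) gives

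$$h_{e_1(s),e_j(t)}=\alpha\,h_{e_1(s),0}+\beta\,h_{0,e_j(t)},$$

with coefficients continuous in $(s,t)$. By Lemma 8(i), $(\alpha,\beta)\to(1,0)$ as $t\to0$ with $s$ fixed, and $(\alpha,\beta)\to(0,1)$ as $s\to0$ with $t$ fixed. Fix $s$ so small that $\alpha<\beta$ at $t=s_0$ for both $j$. The intermediate value theorem gives $t_j$ with $\alpha=\beta$.

Put $e_1=e_1(s)$, $e_j=e_j(t_j)$ for $j=2,3$, and $m_j=h_{e_j0}$ for $j=1,2,3$. The $m_j$ are linearly independent, and $h_{e_1e_j}$ is a positive multiple of $m_1-m_j$ for $j=2,3$. Lemma 8(iii) applies to $(e_2,0,e_3)$. It also applies to $(e_2,e_1,e_3)$, where the relevant inner product is close to $-1/2$. Hence

$$h_{e_2e_3}\in\operatorname{span}(m_2,m_3)\cap\operatorname{span}(m_1-m_2,m_1-m_3)=\mathbb R(m_2-m_3).$$

Thus $m_i-m_j$ is a multiple of $h_{e_ie_j}$ for all $i\ne j$.

We now triangulate. Put $Y=U\setminus\{e_1,e_2,e_3\}$, $k_j(x)=h_{e_jx}$, and

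$$U'=\{x\in Y:|\nabla k_j(x)-u_j|<10^{-2}\text{ for }j=1,2,3\}.$$

This is an open neighborhood of $0$. For $x\in U'$, Lemma 8(iii) gives $m_i-m_j\in\operatorname{span}(k_i(x),k_j(x))$. Since the $k_j(x)$ are independent, there are unique numbers $\lambda_j(x)$ with

$$m_i-m_j=\lambda_i(x)k_i(x)-\lambda_j(x)k_j(x)\qquad(i\ne j).$$

They are continuous in $x$, and comparison of gradients shows that they are close to $1$, hence positive. Define

$$\ell_x=m_j-\lambda_j(x)k_j(x), \tag{18}$$

which does not depend on $j$.

Let $x,z\in U'$ be distinct. There are $i\ne j$ such that $n_{xz}$ has distance at least $1/\sqrt3$ from $\operatorname{span}(u_i,u_j)$. Then $h_{xz},k_i(x),k_j(x)$ are independent, and Lemma 8(iii) applies to $(e_i,x,z)$ and $(e_j,x,z)$. By (18), for $l=i$ and for $l=j$,

$$\ell_x-\ell_z=\lambda_l(z)k_l(z)-\lambda_l(x)k_l(x)\in[0,\infty)h_{xz}+\mathbb Rk_l(x).$$

Independence yields

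$$\ell_x-\ell_z\in[0,\infty)h_{xz}. \tag{19}$$

We show that $\ell_x\ne\ell_z$. Suppose otherwise, and put

$$Z=\{w\in U':\ell_w=\ell_x\}=\{w\in Y:k_j(w)=k_j(x)\text{ for }j=1,2,3\}.$$

This set is closed in $Y$. By (19),

$$h_{wv}=h_{w'v}\qquad(w,w'\in Z,\ v\in U'\setminus Z). \tag{20}$$

Let $\partial Z$ be its boundary in $Y$. If $w\in\partial Z$, letting $v\to w$ in (20) shows that $h_{w'w}$ is the same for all $w'\in Z\setminus\{w\}$. Three distinct boundary points would therefore give

$$h_{w_2w_1}=h_{w_3w_1}=-h_{w_1w_3}=-h_{w_2w_3}=h_{w_3w_2}=h_{w_1w_2}=-h_{w_2w_1},$$

which is impossible. So $\partial Z$ has at most two points, and $Y\setminus\partial Z$ is connected. Points near $e_2$ lie outside $U'$, because there $k_1$ is close to $h_{e_1e_2}$. Hence $Z$ has empty interior, and $Z=\{x,z\}$. Now (20) gives $n_{xv}=n_{zv}\to n_{zx}$ as $v\to x$. This contradicts Lemma 8(ii), by which every unit vector is a limit of vectors $n_{xv}$ with $v\to x$.

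Finally, on a ball $U_0\subset U'$ about $0$, define continuous mappings $f$ and $\Phi$ by

$$-\ell_x(p)=f(x)+\langle p-x,\Phi(x)\rangle.$$

From (19) and $h_{xz}(z)\ge0$, we get $f(z)\ge f(x)+\langle z-x,\Phi(x)\rangle$. Moreover, $\Phi(x)-\Phi(z)$ is a positive multiple of $n_{xz}$. By (T3), $f$ is strictly convex and $C^1$, with $\nabla f=\Phi$. Lemma 8(ii) gives (17). ∎

**Lemma 11.** *There is a function on $\Omega$ tangent to $T$. On every open convex subset of $\Omega$, a tangent function is unique up to a positive factor and an additive affine function.*

*Proof.* Let $f$ and $\tilde f$ be tangent on $W$. By (T2), $\Psi=\nabla\tilde f\circ(\nabla f)^{-1}$ is a continuous injection on an open set. Take a ball in this set and distinct points $u,v$ in the ball, and subdivide $[u,v]$ finely. By Lemma 6(i) and (17), all increments of $\Psi$ lie in an arbitrarily narrow convex cone about $v-u$. Hence $\Psi(v)-\Psi(u)$ is a positive multiple of $v-u$.

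The three sides of a nondegenerate triangle have the same multiplier. Therefore $\Psi(u)=\lambda u+w$ on the ball, with $\lambda>0$. By connectedness, $\lambda$ and $w$ are the same throughout. This proves uniqueness.

By Lemma 10 and uniqueness, the germs of tangent functions form a covering space of $\Omega$. Since $\Omega$ is simply connected, this covering has a global section. The resulting function is locally strictly convex, hence strictly convex, and it is tangent to $T$. ∎

Fix such a function $f$ and a point $p\in\Omega$. By (T5), $D_f(p,\cdot)$ strictly increases along rays from $p$. Thus, by (T2),

$$\Psi_p(y)=\Bigl(\frac{y-p}{|y-p|},\,D_f(p,y)\Bigr) \tag{21}$$

is a homeomorphism of $\Omega\setminus\{p\}$ onto an open set $O_p\subset\mathbb S\times(0,\infty)$. If $(\theta,c)\in O_p$ and $0<c'<c$, then $(\theta,c')\in O_p$.

**Lemma 12.** *If $y:[0,1]\to\Omega\setminus\{p\}$ is continuous and $D_f(p,y(t))$ is strictly decreasing, then $y(0)\succ_py(1)$.*

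*Proof.* Put $\Phi=\nabla f$. By (T5), the function $g(u)=D_f(p,\Phi^{-1}u)$ is $C^1$ on $\Phi(\Omega)$, with gradient $\Phi^{-1}u-p$. Near any point other than $\Phi(p)$, there is a $C^1$ chart with convex image whose first coordinate is $g$. After subdividing the path, we may assume that its two ends correspond to points of one such chart. These points are joined by a $C^1$ curve $u(t)$ with

$$\langle\Phi^{-1}u(t)-p,\dot u(t)\rangle<0.$$

Take a fine partition and put $x_i=\Phi^{-1}u(t_i)$. By Lemma 6(i), steps of arbitrarily small depth lead from $x_i$ to $x_{i+1}$. By (17), their normals $a_i$ are uniformly close to $-\dot u(t_i)/|\dot u(t_i)|$. Hence $\langle x_i-p,a_i\rangle$ has a positive lower bound independent of the partition. Lemma 6(ii) gives $x_i\succ_px_{i+1}$. ∎

**Theorem 13.** *Let $\Omega\subset\mathbb R^n$ be open and convex, with $n\ge3$. Let $\mathcal M$ be an acyclic method containing a rule $T$. Then there is a strictly convex $C^1$ function $f$ on $\Omega$ with the following properties.*

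*(i) The function $f$ is tangent to $T$. This determines it up to a positive factor and an additive affine function.*

*(ii) For each compact $L\subset\Omega$, there is $\eta>0$ such that (2) holds whenever $(x,K,z)\in\mathcal M$, $x\in L$, $|z-x|<\eta$, and $p\in L\cap\operatorname{int}K$.*

*Proof.* Part (i) is Lemma 11. If (ii) fails, there are moves $(x_k,K_k,z_k)$ and points $p_k\in\operatorname{int}K_k$ with

$$x_k,z_k\to x_*\in L,\qquad p_k\to p_*\in L,\qquad D_f(p_k,z_k)>D_f(p_k,x_k)>0.$$

Join $\Psi_{p_k}(z_k)$ to $\Psi_{p_k}(x_k)$ by a path whose first component is a shortest arc and whose second component is affine. We claim that, for some fixed $s>0$ and all large $k$,

$$D_f(p_k,p_k+s\theta)>D_f(p_k,z_k)$$

for every $\theta$ on the arc. If $x_*\ne p_*$, the arcs shrink to the direction of $x_*-p_*$, and we take $s$ slightly larger than $|x_*-p_*|$. If $x_*=p_*$, the right side tends to zero, and any small $s$ works.

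So the path lies in $O_{p_k}$. Lemma 12 gives $z_k\succ_{p_k}x_k$, which closes a cycle with the given move. ∎

**Theorem 14.** *Let $E$ be a real Banach space of dimension at least three, let $\Omega\subset E$ be open and convex, and let $\mathcal M$ be an ample method on $\Omega$. The following are equivalent:*

*(i) $\mathcal M$ is acyclic and stable;*

*(ii) $\mathcal M$ is Bregman monotone with some kernel $f$.*

*In this case, $f$ is unique up to a positive factor and an additive continuous affine function. Moreover,*

$$D_f(p,z)>D_f(p,x)>0\ \Rightarrow\ \text{there is a $p$-chain from $z$ to $x$}. \tag{22}$$

*Proof.* Suppose that (ii) holds. Stability follows from the definition of a kernel. In a closed $p$-chain, the affine functions $D_f(\cdot,x_{i-1})-D_f(\cdot,x_i)$ are nonnegative near $p$ and have sum zero. They therefore vanish identically. This gives $\nabla f(x_{i-1})=\nabla f(x_i)$, contrary to strict convexity.

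Conversely, suppose that (i) holds. Call a finite-dimensional affine subspace $V$ *good* if $\dim V\ge3$ and $\mathcal M$ contains a rule $T_V$ on it. Lemma 11 gives a tangent function $f_V$ on $\Omega\cap V$.

We first prove (22) for $f_V$ and $p,x,z\in\Omega\cap V$. Join $\Psi_p(z)$ to $\Psi_p(x)$ by a path $\xi:[0,1]\to\mathbb S\times(0,\infty)$ whose second component is strictly decreasing. Suppose that $\xi$ first leaves $O_p$ at time $t_0$. By Lemma 12, the points $\Psi_p^{-1}\xi(t)$ with $0<t<t_0$ are ends of $p$-chains from $z$. By stability, they accumulate as $t\uparrow t_0$ at a point of $\Omega\cap V$. This point differs from $p$, and its image is $\xi(t_0)$, a contradiction. So $\xi$ stays in $O_p$, and Lemma 12 gives (22).

By acyclicity, $f_V$ therefore satisfies (2) for every move $(x,K,z)$ with $x,z\in V$ and every $p\in\Omega\cap V\cap\operatorname{int}K$.

Next observe that any strictly convex $C^1$ function $f$ on $\Omega\cap V$ that satisfies (2) for all admissible steps of $T_V$ is tangent to $T_V$. Indeed, let $z=T_V(x,a,\delta)$, and let $\nu$ be the unit vector in the direction of $\nabla f(x)-\nabla f(z)$. We have

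$$D_f(p,x)-D_f(p,z)=\langle x-p,\nabla f(x)-\nabla f(z)\rangle-D_f(x,z).$$

Thus $\langle v,\nu\rangle\ge0$ whenever $x-v\in\Omega\cap V$ and $\langle v,a\rangle>\delta$. This forces $\nu\to a$ as $\delta\downarrow0$, locally uniformly.

Fix distinct $o,o'\in\Omega$, and consider only good subspaces containing both. By ampleness, these are directed by inclusion and cover $\Omega$. Normalize $f_V$ by

$$f_V(o)=0,\qquad\nabla f_V(o)=0,\qquad f_V(o')=1.$$

If $V\subset V'$, the preceding observation and Lemma 11 give $f_{V'}|_{\Omega\cap V}=f_V$. We obtain a strictly convex function $f$ on $\Omega$ whose directional derivative $\Phi(x)$ at each point is linear. It satisfies (22), and it satisfies (2) for every move and every $p\in\Omega\cap\operatorname{int}K$.

For each move, (2) bounds the linear functional $\Phi(x)-\Phi(z)$ on one side on a nonempty open set. This functional is therefore continuous. By Lemma 6(i), each point of $\Omega$ is joined to $o$ by finitely many moves. As $\Phi(o)=0$, we have $\Phi(x)\in E^*$ for all $x$. So $f$ is a supremum of continuous affine functions, and it is continuous by (T4). Inequality (2) extends to all $p\in\Omega\cap K$ by continuity.

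Given $p$ and $x$, choose $x'$ with $D_f(p,x')>D_f(p,x)$. By (22), every $y\ne p$ with $D_f(p,y)\le D_f(p,x)$ is the end of a $p$-chain from $x'$. Stability now shows that $f$ is a kernel.

Finally, by the observation above, every kernel as in (ii) is tangent to each $T_V$. Uniqueness follows from Lemma 11. ∎

**Corollary 15.** *Let $d$ be a divergence on $\Omega$, and let $\dim E\ge3$. Then $\mathcal M_d$ is acyclic and stable if and only if there is a kernel $f$ such that (2) holds whenever $z$ is the $d$-projection of $x$ onto a convex set $C$ and $p\in\Omega\cap C$.*

*Proof.* Combine Theorem 14 with the two assertions of Lemma 5. ∎

## 4. Convergence Theorems to Solutions

A *scheme* on $\Omega$ is a family of continuous mappings $S_i:\Omega\to\Omega$, each attached to a split feasibility problem with solution set $K_i=C_i\cap A_i^{-1}(D_i)$. We require that $\Omega\cap\operatorname{int}K_i\ne\emptyset$ and that the fixed point set of $S_i$ be $\Omega\cap K_i$. No formula for $S_i$ is assumed. The scheme defines the method consisting of the moves $(x,K_i,S_ix)$ with $x\in\Omega\setminus K_i$.

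A finite or infinite list of indices is *strictly feasible* if the intersection of the corresponding sets has an interior point in $\Omega$. For an infinite list $(i_k)$ and $x_1\in\Omega$, consider

$$x_{k+1}=S_{i_k}x_k. \tag{23}$$

**Theorem 16.** *Let $3\le\dim E<\infty$, and consider a scheme on $\Omega$ whose method contains a rule. The following are equivalent:*

*(i) the method is stable, and (5) holds in $\Omega$ for every finite strictly feasible list;*

*(ii) the method is stable, and for every periodic strictly feasible list and every $x_1$, the sequence (23) converges to a common solution in $\Omega$;*

*(iii) the method is stable, and for every strictly feasible list and every $x_1$, the sequence (23) converges to a point of $\Omega$ that solves each problem occurring infinitely often;*

*(iv) there is a kernel $f$ such that $D_f(p,S_ix)\le D_f(p,x)$ for all $i$, $x\in\Omega$, and $p\in\Omega\cap K_i$.*

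*Proof.* Clearly (iii) implies (ii). A fixed point of a composition generates a periodic sequence, so (ii) implies (i). A closed $p$-chain gives a fixed point of a composition that lies outside the first set of the list. Hence (i) implies acyclicity, and Theorem 14 gives (iv).

Suppose that (iv) holds. Stability follows from Theorem 14. For convergence we use the classical interior point argument, which goes back to [16]. Let the closed ball of radius $\varepsilon$ about $p$ lie in $\Omega$ and in every $K_{i_k}$. The affine function $D_f(\cdot,x_k)-D_f(\cdot,x_{k+1})$ is nonnegative on this ball. Therefore

$$\varepsilon\|\nabla f(x_k)-\nabla f(x_{k+1})\|\le D_f(p,x_k)-D_f(p,x_{k+1}). \tag{24}$$

Summation shows that $\nabla f(x_k)$ converges. The points $x_k$ lie in a compact subset of $\Omega$, and $\nabla f$ is continuous and injective. So $x_k$ converges to some $z\in\Omega$. If $i$ occurs infinitely often, continuity gives $S_iz=z$, that is, $z\in K_i$. ∎

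When $C=H$ is a half-space and $D=F$, the mappings (3) and (4) reduce to $P_H$ and $\Pi_H$. The next theorem treats both.

**Theorem 17.** *Let $E$ be uniformly convex and uniformly smooth, with $\dim E\ge3$.*

*(a) Suppose that a scheme on $E$ includes $\Pi_H$ for every closed half-space $H$. The following are equivalent:*

*(i) equivalence (5) holds for every finite strictly feasible list;*

*(ii) for every periodic strictly feasible list and every $x_1$, the sequence (23) converges strongly to a common solution;*

*(iii) $V_E(p,S_ix)\le V_E(p,x)$ for all $i$, $x\in E$, and $p\in K_i$.*

*(b) If the method of metric projections onto half-spaces is acyclic on some nonempty open convex set $\Omega$, then $E$ is a Hilbert space.*

*Proof.* For (a), the generalized projections onto half-spaces form an ample method by Lemma 5. It is Bregman monotone with kernel $f=\|\cdot\|^2$, for which $D_f=V_E$; see [8, Lemma 6]. Hence (22) holds for this method.

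If (iii) fails, it fails for some $p\in\operatorname{int}K_i$ and $x\notin K_i$. Then (22) gives a $p$-chain from $S_ix$ to $x$, contrary to (i). If (iii) holds, (24) shows that $J_Ex_k$ converges in norm. Since $J_E^{-1}$ and the $S_i$ are continuous, (ii) follows. As before, (ii) implies (i).

For (b), take a finite-dimensional section $V$ of dimension at least three that meets $\Omega$. Let $J$ be the duality mapping of its direction space. A step from $x$ to $z$ of the rule in Lemma 5 has its normal in the direction of $J(x-z)$. Let $f$ be tangent to this rule. Subdividing segments and using (17), we obtain

$$\nabla f(x)-\nabla f(z)\in[0,\infty)J(x-z).$$

This property survives mollification on a smaller ball. Hence some nonzero positive semidefinite Hessian $M$ satisfies $Mv\in[0,\infty)Jv$ for all $v$.

Suppose that $Mv=0$ with $v\ne0$, and choose $w$ with $Mw\ne0$. Then $J(w+v)$ and $Jw$ lie on one ray, contrary to strict convexity. So $M$ is positive definite. The gradient of the norm is parallel to $Mv$, so the norm is constant on the ellipsoid $\langle Mv,v\rangle=1$. Thus the parallelogram law holds in every such section, and hence in $E$. ∎

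**Example 1.** In Theorem 13, the limit in (17) cannot be replaced by an equality. Let $\Omega\subset\mathbb R^n$ have diameter at most $1$, fix $e\in\mathbb S$, and put

$$T(x,a,\delta)=x-\delta a+\tfrac14\delta^2e$$

whenever $\delta<1$ and this point lies in $\Omega$. If the step is admissible for $p$, then

$$|T(x,a,\delta)-p|^2\le|x-p|^2-\delta^2+\tfrac12\delta^2+\tfrac1{16}\delta^4<|x-p|^2.$$

So there are no cycles. The tangent function is $|\cdot|^2$, uniquely up to the stated normalization. Yet the step is not parallel to $a$ unless $a=\pm e$.

**Example 2.** Theorems 13 and 14 fail in dimension two. Let $\Omega=E$ be a smooth, strictly convex, non-Euclidean normed plane. Its antinorm $N(y)=\max_{\|u\|\le1}\det(y,u)$ is a strictly convex norm; see [17].

Let $z=P_Hx\ne x$, $v=x-z$, and $p\in H$. Write $z-p=w+sv$ with $\langle w,J_Ev\rangle=0$ and $s\ge0$. The functional $\det(w,\cdot)$ is a multiple of $J_Ev$. Therefore, for all $t$,

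$$N(w)=|\det(w,v)|/\|v\|\le N(w+tv).$$

By strict convexity, $N(w+tv)$ is strictly increasing for $t\ge0$, and so $N(z-p)<N(x-p)$. The metric projections thus form an acyclic and stable method. However, the proof of Theorem 17(b) shows that a tangent function would make the plane Euclidean.

**Remark 18.** The construction in Lemmas 6–10 uses only short steps and solutions in a small ball, but it uses cycles of arbitrary length. We make no claim for a bounded number of constraints. Without stability, we have proved (2) only in the local form of Theorem 13(ii). In infinite dimensions, Theorem 14 does not assert norm convergence for a general kernel.
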